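# Γ-counterparts of valued constraint programs: a complexity classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Γ-counterpart of a sum of nonlinear terms protects against at most Γ of the terms leaving their nominal scenario. It is known to be as easy as the nominal program when every term is an uncertain multiple of a 0/1-valued function. We ask which types of terms keep it tractable, and we answer this for every finite collection of types on a finite domain. Under arbitrary objective uncertainty, the counterpart is polynomially solvable or NP-hard, and the criterion is decidable. Under interval uncertainty in the coefficients there are three cases: polynomial, NP-hard but polynomial for each fixed Γ, and NP-hard already for Γ = 1. Without hard constraints, the middle case is impossible if the domain has at most three elements or if linear assignment costs are allowed. It occurs on four elements, where the counterpart can be W[1]-hard in Γ. As an application, multifacility location with uncertain flows is polynomial for line metrics and NP-hard for every other metric, even with one deviation.

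## 1 Introduction

Budgeted uncertainty owes much of its popularity to a theorem of Bertsimas and Sim [2]: a tractable linear 0/1-program stays tractable when up to Γ cost coefficients may deviate. Adelhütte and Liers [1] carried the model over to sums of nonlinear terms, with the budget counting the terms that deviate. They recover the theorem for 0/1-valued terms and for certain assignment structures. For other nonnegative terms with interval coefficients, their reformulation has exponentially many subproblems. This leaves a basic question for the modeler: *which types of terms can be used without making the Γ-counterpart hard?*

**Contribution:** We fix a finite domain $D$ and a finite set $\Lambda$ of nonnegative functions, called a language. The nominal program is

$$\min_{x\in D^n}\ \sum_{i\in[m]}u_i\,l_i(x),\tag{1}$$

where each $l_i$ is a function from $\Lambda$ applied to some of the variables. For $u_i\in[\bar u_i,\bar u_i+\Delta u_i]$, its Γ-counterpart is

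$$\min_{x\in D^n}\Big\{\sum_{i\in[m]}\bar u_i\,l_i(x)+\max_{S\subseteq[m],\,|S|\le\Gamma}\ \sum_{i\in S}\Delta u_i\,l_i(x)\Big\}.\tag{2}$$

We prove the following.

1. The complexity of (2) is determined for every $\Lambda$. The truncations $\max\{0,l-\tau\}$ govern it when Γ is part of the input. The functions $l$ together with their sublevel sets govern it when Γ is fixed (Theorem 3.4). A decidable dichotomy also holds when the terms depend on the uncertainty in an arbitrary way (Theorem 3.1).
2. For finite-valued languages with $|D|\le3$, or with linear assignment costs on any domain, the two criteria coincide. One deviation is then as hard as any number of deviations (Theorem 3.7).
3. The bound $|D|\le 3$ is sharp. There is a finite-valued language on four elements for which (2) is polynomial for each fixed Γ but W[1]-hard in Γ (Theorem 3.8).
4. The tractable cases are listed explicitly for 0/1-variables (Corollary 3.9, Proposition 3.10) and for multifacility location (Theorem 4.1).

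**Outline:** Section 2 recalls the two known results we build on and introduces the model with three applications. Section 3 contains the classifications. Section 4 returns to the applications, and Section 5 lists open questions.

**Literature review:** Γ-uncertainty goes back to [2, 3]. Fixing a dual threshold and truncating the costs is the standard algorithmic device. It is applied to integer variables in [11] and to nonlinear terms in [1], and our polynomial algorithms use it unchanged. What is new here are the matching hardness results and the comparison between fixed and unbounded budgets. Beyond linear 0/1-programs, the complexity of budgeted counterparts has mostly been settled one problem at a time, see [4, 12] for scheduling. Oracle lower bounds for other uncertainty sets are given in [5], and [22] studies the complexity of general robust (integer) linear programs.

Program (1) is the valued constraint satisfaction problem. It was classified for two-element domains in [9], for finite-valued languages on three elements in [14], for languages with all unary costs in [18], and for finite-valued languages in [24]. The general dichotomy combines [6, 17, 19, 25]. We borrow three ideas from this literature: the simulation of constants [7], the orientation of two-element subsets [18, 23], and the local description of skew bisubmodularity [14]. Nominal multifacility location was classified by Karzanov [15] and Hirai [13]. We are not aware of an earlier classification of languages or metrics under Γ-uncertainty.

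## 2 The modeling framework

### 2.1 Revisiting thresholds and valued constraints

Write $y^+=\max\{0,y\}$, and let $\operatorname{top}_\Gamma(\delta)$ be the sum of the Γ largest entries of a vector $\delta$.

**Proposition 2.1** ([2]; see also [1, Lemma 3.2]). *For $\delta\in\mathbb R^m_{\ge0}$ and $\Gamma\in[m]$,*

$$\operatorname{top}_\Gamma(\delta)=\min_{\theta\ge0}\Big\{\Gamma\theta+\sum_{i\in[m]}(\delta_i-\theta)^+\Big\},$$

*and the minimum is attained at the Γ-th largest entry of $\delta$.*

A *cost function* is a map $l\colon D^r\to\mathbb Z_{\ge0}\cup\{\infty\}$. Rational values are covered by scaling. The value $\infty$ encodes a hard constraint, and $0\cdot\infty=\infty$. A *language* is a finite set of cost functions, and it is *finite-valued* if $\infty$ does not occur. For $R\subseteq D^r$, the function $\iota_R$ is $0$ on $R$ and $\infty$ elsewhere. We write $\mathrm{Nom}(\Lambda)$ for program (1) with rational weights $u_i\ge0$.

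**Definition 2.2.** An operation $g\colon D^k\to D$ with $k\ge2$ is *cyclic* if $g(a_1,\dots,a_k)=g(a_2,\dots,a_k,a_1)$. A probability distribution $\omega$ on $k$-ary operations is a *fractional polymorphism* of $l$ if

$$\mathbb E_{g\sim\omega}\ l\big(g(t^1,\dots,t^k)\big)\le\frac1k\sum_{j\in[k]}l(t^j)\qquad\text{for all }t^1,\dots,t^k\in D^r,\tag{3}$$

where $g$ acts coordinatewise. A language is *solvable* if its functions have a common fractional polymorphism supported on cyclic operations.

For example, submodular languages are solvable: choose $\min$ and $\max$ with equal probability.

**Proposition 2.3** ([6, 17, 19, 25]; see [16, Theorem 9 and Lemma 10]). *If $\Lambda$ is solvable, then $\mathrm{Nom}(\Lambda)$ can be solved in polynomial time. Otherwise it is NP-hard, even with unit weights. Solvability is decidable.*

The algorithm removes values that occur in no feasible solution and then solves linear programs in which the weights enter only the objective [16, Theorem 13 and Algorithm 1]. Hence the weights may be encoded in binary.

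### 2.2 The model and its applications

In the general model of [1], a term has the form $f(x,u)$ with $u\in\mathcal U$ and nominal scenario $\bar u$. Only two tables matter: the nominal cost $\bar f=f(\cdot,\bar u)$ and the deviation $\delta=\sup_{u\in\mathcal U}f(\cdot,u)-\bar f$. We therefore define an *uncertain language* $\mathcal L$ as a finite set of pairs $f=(\bar f,\delta)$ of cost functions of equal arity, with $\bar f\not\equiv\infty$ and $\delta$ finite-valued. An instance of $\mathrm{Rob}(\mathcal L)$ consists of $m$ terms and a budget $\Gamma\in[m]$, and asks for

$$\min_{x\in D^n}\Big\{\sum_{i\in[m]}\bar f_i(x)+\operatorname{top}_\Gamma\big(\delta_1(x),\dots,\delta_m(x)\big)\Big\}.\tag{4}$$

For an ordinary language $\Lambda$, we write $\mathrm{Rob}(\Lambda)$ for program (2), where the rationals $\bar u_i,\Delta u_i\ge0$ are part of the input. Its restriction to a fixed budget is $\mathrm{Rob}_\Gamma(\Lambda)$. A term with $\Delta u_i=0$ is called *certain*.

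**Multifacility location under uncertainty.** Facilities are placed at points of a finite metric space $(D,d)$. They exchange flows with each other and with existing sites:

$$\min_{x\in D^n}\ \sum_{i,j\in[n]}u_{ij}\,d(x_i,x_j)+\sum_{i\in[n],\,a\in D}u_{ia}\,d(x_i,a).$$

This is the variant of quadratic assignment in which locations may be shared, also called minimum 0-extension. Its language is $\Lambda_d=\{d\}\cup\{d(\cdot,a):a\in D\}$. As in the quadratic assignment model of [1], the flows are uncertain.

**Quadratic programs under uncertainty.** In [1], each monomial of a quadratic 0/1-program has its own uncertain coefficient. If a single event scales several monomials at once, their sum becomes one term, which need not be 0/1-valued.

**Deadline uncertainties.** On a horizon $D=\{0,\dots,T\}$, a task incurs the penalty $(x_i-b_i)^+$ with $b_i\in[\bar b_i-\Delta b_i,\bar b_i]$, as proposed in [1]. This uncertainty is nonlinear and requires model (4).

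## 3 Classifications for programs with uncertain objectives

### 3.1 General uncertainties

Let $\Theta$ be the set of values taken by the deviations in $\mathcal L$. For $\theta\in\Theta$ set $f^\theta=\bar f+(\delta-\theta)^+$ and $\mathcal L_\theta=\{f^\theta:f\in\mathcal L\}$. For a list of terms $I$, let $N_I(\theta)=\min_x\sum_i f_i^\theta(x)$. By Proposition 2.1, the optimal value of (4) is

$$\min_{\theta\in\Theta}\ \{\Gamma\theta+N_I(\theta)\}.\tag{5}$$

Call $\Theta'\subseteq\Theta$ *sufficient* if it can replace $\Theta$ in (5) for all instances.

**Theorem 3.1.** *Let $\Theta^*$ be an inclusion-minimal sufficient set. If $\mathcal L_\theta$ is solvable for every $\theta\in\Theta^*$, then $\mathrm{Rob}(\mathcal L)$ can be solved in polynomial time. Otherwise it is NP-hard. It is decidable which case holds.*

*Proof.* The first claim follows from (5) and Proposition 2.3.

Suppose that $\mathcal L_\theta$ is not solvable for some $\theta\in\Theta^*$. By minimality there is a feasible instance $J$, with some budget $\gamma$, such that

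$$\gamma\theta+N_J(\theta)<\gamma\theta'+N_J(\theta')\qquad\text{for all }\theta'\in\Theta^*\setminus\{\theta\}.\tag{6}$$

Both sides are integers. Let $I$ be a unit-weight instance of $\mathrm{Nom}(\mathcal L_\theta)$ with $m_0$ terms, and regard these as terms from $\mathcal L$. If $K$ bounds the finite values of all functions $\bar f+\delta$, then $N_I$ is identically $\infty$ or takes its values in $[0,Km_0]$. Add $M=Km_0+1$ copies of $J$, each on new variables, and use the budget $M\gamma$. By (6), the optimal value is

$$\min_{\theta'\in\Theta^*}\big\{M(\gamma\theta'+N_J(\theta'))+N_I(\theta')\big\}=M(\gamma\theta+N_J(\theta))+N_I(\theta).$$

This reveals $N_I(\theta)$ and proves NP-hardness.

It remains to compute some $\Theta^*$. Start from $\Theta$ and delete thresholds as long as the set stays sufficient. A threshold $\theta$ cannot be deleted from a sufficient set $\Theta'$ exactly if some feasible $(J,\gamma)$ satisfies (6) with $\Theta'$ in place of $\Theta^*$.

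Given such a $J$, identify the variables that have equal values in a minimizer for $N_J(\theta)$. This preserves $N_J(\theta)$ and decreases no $N_J(\theta')$. So we may assume that the variables are indexed by $D$ and that the identity is optimal at $\theta$. Then $J$ is given by a set $S$ of pairs $(f,t)$ with $\bar f(t)<\infty$ and by their multiplicities $w_{f,t}$. Hence $J$ exists if and only if, for some $S$, the system

$$w>0,\qquad 0<\gamma\le\sum_Sw_{f,t},\qquad \gamma\theta+\sum_Sw_{f,t}f^\theta(t)<\gamma\theta'+\sum_Sw_{f,t}f^{\theta'}(g(t))$$

has an integer solution. Here $\theta'$ ranges over $\Theta'\setminus\{\theta\}$, $g$ ranges over all maps $D\to D$, and inequalities with infinite right-hand side are dropped. The system is linear and homogeneous in $(w,\gamma)$, so linear programming decides this. ∎

**Remark 3.2.** One cannot replace $\Theta^*$ by $\Theta$. Let $D=\{0,1,2,3\}$ and take one binary pair $(\bar f,\delta)$. Its value is $(1,2)$ at the arguments $01$ and $10$, $(2,2)$ at $00$ and $11$, $(0,4)$ at $22$, and $(2,0)$ elsewhere. Computing $N_I(2)$ is Max-Cut. However, $N_I(0)=2m$, $N_I(4)=0$ and $N_I(2)\ge m$, so the robust optimum is always $\min\{2m,4\Gamma\}$.

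### 3.2 Linear uncertainties

Let the integer $K\ge1$ bound the finite values in $\Lambda$. We define the languages of truncations and of sublevel sets:

$$\Lambda^{\rm tr}=\{(l-\tau)^+:\ l\in\Lambda,\ \tau=0,\dots,K\},\qquad \Lambda^{\rm lev}=\Lambda\cup\{\iota_{\{l\le\tau\}}:\ l\in\Lambda,\ \tau=0,\dots,K\}.$$

By (3), the operations of a fractional polymorphism of $(l-\tau)^+$ preserve its zero set $\{l\le\tau\}$. So if $\Lambda^{\rm tr}$ is solvable, then $\Lambda^{\rm lev}$ is solvable.

A map $g\colon D\to D$ is *improving* if $l(g(t))\le l(t)$ for all $l\in\Lambda$ and all tuples $t$. We call $\Lambda$ *reduced* if every improving map is bijective. The *frame* of $\Lambda$ consists of new variables $z_a$, $a\in D$, and of one term $l(z_{t_1},\dots,z_{t_r})$ for each $l\in\Lambda$ and each $t$ with $l(t)<\infty$. The *level* of this term is $l(t)$.

**Lemma 3.3.**

*(a) There is a subdomain on which $\Lambda$ is reduced, such that restricting to it changes neither the optimal values of (2) nor the solvability of $\Lambda^{\rm tr}$ or $\Lambda^{\rm lev}$.*

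*(b) Let $\Lambda$ be reduced. If no frame term exceeds its level, then $a\mapsto z_a$ is a bijection preserving every $l\in\Lambda$. In particular, all frame terms equal their levels.*

*(c) If $\Lambda$ is reduced, then $\mathrm{Nom}(\Lambda^{\rm lev})$ with prescribed values for some variables reduces to $\mathrm{Nom}(\Lambda^{\rm lev})$.*

*Proof.* (a) Let $g$ be improving and not bijective. Replacing $x$ by $g(x)$ does not increase the objective of (2). Cyclic fractional polymorphisms of either language pass from $D$ to $g(D)$ by applying $g$ to the output. They pass back by applying $g$ to the inputs. Restrict to $g(D)$ and repeat.

(b) The map $a\mapsto z_a$ is improving, so it is a bijection. Some power of it is the identity, so it cannot strictly decrease any value.

(c) Add the frame as hard constraints that bound each term by its level. Replace every variable prescribed to be $a$ by $z_a$. Applying the inverse of the bijection in (b) to a solution restores the prescribed values at the same cost. ∎

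**Theorem 3.4.** *Every language $\Lambda$ falls into exactly one of the following cases.*

*(i) $\Lambda^{\rm tr}$ is solvable. Then $\mathrm{Rob}(\Lambda)$ can be solved in polynomial time.*

*(ii) $\Lambda^{\rm lev}$ is solvable and $\Lambda^{\rm tr}$ is not. Then $\mathrm{Rob}(\Lambda)$ is strongly NP-hard, but it can be solved in time $(cm)^\Gamma$ times a polynomial, where $c$ depends only on $\Lambda$.*

*(iii) $\Lambda^{\rm lev}$ is not solvable. Then $\mathrm{Rob}_\Gamma(\Lambda)$ is strongly NP-hard for every fixed $\Gamma\ge1$.*

*Proof.* By Lemma 3.3(a) we may assume that $\Lambda$ is reduced.

*Algorithm for (i).* By Proposition 2.1, it suffices to minimize $\sum_i\big(\bar u_il_i+(\Delta u_il_i-\theta)^+\big)$ for the at most $m(K+1)$ thresholds $\theta=\Delta u_j\tau$. For $\Delta u_i>0$, the second summand equals $\Delta u_i(l_i-\sigma)^+$ with $\sigma=\min\{K,\theta/\Delta u_i\}$. Since $l_i$ is integer-valued, $(l_i-\sigma)^+$ is a convex combination of the truncations at $\lfloor\sigma\rfloor$ and $\lceil\sigma\rceil$. So each subproblem is an instance of $\mathrm{Nom}(\Lambda^{\rm tr})$.

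*Algorithm for (ii).* Guess a set $S$ of Γ terms with largest deviations, together with the values of their variables. If $r$ is the maximum arity, there are at most $(m|D|^r)^\Gamma$ guesses. Discard those that make a term in $S$ infinite. Let $\theta$ be the smallest deviation in $S$, and impose the sublevel constraints $\Delta u_il_i(x)\le\theta$ for $i\notin S$. The inner maximum in (2) is now a known constant, and the nominal part can be minimized by Lemma 3.3(c). Every feasible $x$ is consistent with some guess.

*Probes.* If no function takes a positive finite value, all problems in question are the same feasibility problem, and hardness follows from Proposition 2.3. Otherwise some frame term has a positive level.

Fix $H>0$. The *probe* of a term $l$ at level $\tau\in\{0,\dots,K\}$ is that term with $\bar u=0$ and $\Delta u=H/\tau$. For $\tau=0$ we take $\Delta u=2H$ instead. The deviation of a probe is

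- at most $H$ if $l\le\tau$,
- exactly $H$ if $l=\tau\ge1$,
- at least $(1+1/K)H$ if $l>\tau$.

Both reductions below include Γ copies of the probe of each frame term at its level. By Lemma 3.3(b), there are two possibilities for $z$. If some frame term exceeds its level, the objective is at least $\Gamma H+\Gamma H/K$. Otherwise all frame deviations are at most $H$, and at least Γ of them equal $H$. We then call $z$ *good*. The choice $z_a=a$ is good.

*Hardness in (ii).* Let $I$ be a unit-weight instance of $\mathrm{Nom}(\Lambda^{\rm tr})$ with $m_0$ terms and objective $I(x)$. Set $H=1$ and $\Gamma=K^2m_0+1$. Replace each term $(l-\tau)^+$ by a certain term $l$ of weight $1$ if $\tau=0$, and by $\tau$ probes of $l$ at level $\tau$ otherwise.

For good $z$, at most $Km_0\le\Gamma$ deviations exceed $1$, and at least Γ equal $1$. So the inner maximum is Γ plus the total excess over $1$. Since $\tau(l/\tau-1)^+=(l-\tau)^+$, the objective equals $\Gamma+I(x)$. For all other $z$ it exceeds $\Gamma+Km_0$. Finite values of $I$ are at most $Km_0$, so the robust optimum is $\Gamma+\min I$.

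*Hardness in (iii).* Let $I$ be a unit-weight instance of $\mathrm{Nom}(\Lambda^{\rm lev})$ with $m_0$ terms, and set $H=K^2m_0+1$. Keep the terms from $\Lambda$ as certain terms. Replace each constraint $l\le\tau$ by Γ probes of $l$ at level $\tau$. If $z$ is good and $x$ satisfies all these constraints, the objective is $\Gamma H+I(x)$. Otherwise it exceeds $\Gamma H+Km_0$. So the robust optimum determines whether $I$ is feasible and, if so, its optimal value.

All numerators and denominators in both reductions are polynomially bounded. ∎

### 3.3 One deviation versus many

We now study when case (ii) occurs. For the moment, let $\Lambda$ be finite-valued and reduced, and let $\omega$ be a cyclic fractional polymorphism of $\Lambda^{\rm lev}$.

For $g$ in the support of $\omega$, the map $a\mapsto g(a,\dots,a)$ preserves all sublevel sets, so it is improving. By Lemma 3.3(b) it is a bijection preserving $\Lambda$. After composing $g$ with its inverse, we may assume that $g(a,\dots,a)=a$.

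Let $\mathcal C$ be the class of functions with values in $\mathbb Q\cup\{\infty\}$ that satisfy (3) for this $\omega$. Call a relation $R$ *closed* if all operations in the support preserve it, that is, if $\iota_R\in\mathcal C$. We use the following standard facts, which are immediate from (3); see also [10].

- $\mathcal C$ is stable under sums, positive scaling, adding constants, identifying arguments and fixing arguments.
- The minimizers of a function in $\mathcal C$ form a closed relation.

Let $W\subseteq\mathcal C$ be the finite set of unary functions obtained from $\Lambda$ by filling each argument with a constant or with the one variable. Their sublevel sets are closed. Moreover,

$$\text{for all }a\ne b\text{ there is }v\in W\text{ with }v(b)<v(a).\tag{7}$$

Indeed, the map that sends $b$ to $a$ and fixes everything else is not improving. So it increases some $l(t)$, and we replace the entries $b$ of $t$ by the variable.

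An *arc* is an ordered pair $e=(e_0,e_1)$ of distinct elements, with tail $e_0$, head $e_1$ and reverse $\bar e$. A *face* over arcs $e,e'$ is a table $\varphi_{st}=l(\dots,e_s,\dots,e'_t,\dots)$ with $s,t\in\{0,1\}$, where $l\in\Lambda$ and all other arguments are fixed.

**Lemma 3.5.** *In this setting, the closed two-element subsets of $D$ can be oriented so that every face over two chosen arcs, equal or not, satisfies*

$$\varphi_{00}+\varphi_{11}\le\varphi_{01}+\varphi_{10}\qquad\text{and}\qquad\max\{\varphi_{00},\varphi_{11}\}\le\max\{\varphi_{01},\varphi_{10}\}.\tag{8}$$

*Consequently, all truncations of such faces are submodular.*

*Proof.* For an arc $e$ on a closed pair, let $A(e)$ be the set of operations $g$ in the support with $g(e_1,e_0,\dots,e_0)=e_1$. It is nonempty: apply (3) to a function $v\in W$ with $v(e_1)<v(e_0)$. Fix any linear order $\preceq$ on sets of operations, and orient each closed pair so that $A(e)\preceq A(\bar e)$.

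Suppose that a face $\varphi$ over chosen arcs $e,e'$ violates (8). If the first inequality fails, put $\psi=\varphi$. Otherwise exactly one of $\varphi_{00},\varphi_{11}$ exceeds $\tau=\max\{\varphi_{01},\varphi_{10}\}$, and we put $\psi=\iota_{\{\varphi\le\tau\}}$. In both cases $\psi$, extended by $\infty$ outside the square, lies in $\mathcal C$. It satisfies $\psi_{01}+\psi_{10}<\psi_{00}+\psi_{11}$, and at least one of $\psi_{00},\psi_{11}$ is finite.

By (7), we stay in $\mathcal C$ when we add $\mu s+\nu t$ to $\psi_{st}$, for any rationals $\mu,\nu$. We do this in two ways.

First, make both off-diagonal values equal to a rational $\rho$ with $\psi_{01}+\psi_{10}-\psi_{11}<\rho<\psi_{00}$. The minimizers are then $01$ and $10$, so this relation is closed. Applying the operations to the lists $(10,01,\dots,01)$ and $(01,10,\dots,10)$ gives $A(e)=A(\bar e')$ and $A(\bar e)=A(e')$. Hence

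$$A(e)\preceq A(\bar e)=A(e')\preceq A(\bar e')=A(e),$$

and the four sets are equal.

Second, suppose that $\psi_{00}$ is finite, and make both off-diagonal values equal to it. The minimizers are then $00$, $01$ and $10$. Applying the operations to $(10,01,00,\dots,00)$ and using cyclicity gives $A(e)\cap A(e')=\emptyset$. If instead $\psi_{11}$ is finite, we get $A(\bar e)\cap A(\bar e')=\emptyset$ in the same way. Either is a contradiction, since the four sets are equal and nonempty.

The last claim follows from (8) and the identity

$$(y-\tau)^++(y'-\tau)^+=\max\big\{0,\ \max\{y,y'\}-\tau,\ y+y'-2\tau\big\}.\tag{9}$$

∎

For three elements we need a result of Huber, Krokhin and Powell, whose short proof we include. On $\{-,0,+\}$, define commutative idempotent operations $\wedge,\vee_0,\vee_+$ by

$$0\wedge\pm=0,\qquad -\wedge+=0,\qquad 0\vee_c\pm=\pm,\qquad -\vee_c+=c.$$

An *orthant* is a set $\prod_j\{0,\sigma_j\}$ with $\sigma_j\in\{-,+\}$, ordered with $0$ at the bottom.

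**Lemma 3.6** ([14]). *Let $0<\lambda\le1/2$ and $\alpha=\lambda/(1-\lambda)$. Let $h\colon\{-,0,+\}^r\to\mathbb Q$ be submodular on every orthant. Suppose that every function $v$ obtained by fixing all but one argument of $h$ satisfies*

$$v(0)\le(1-\lambda)\,v(-)+\lambda\,v(+).\tag{10}$$

*Then $h(s\wedge t)+\alpha\,h(s\vee_0t)+(1-\alpha)\,h(s\vee_+t)\le h(s)+h(t)$ for all $s,t$.*

*Proof.* Place $-,0,+$ at the real numbers $-\alpha,0,1$. The Lovász extensions on the orthants are convex [20] and combine to a continuous function $\hat h$ on $[-\alpha,1]^r$. Consider a point whose only zero coordinate is $y_j$. Near it, $\hat h$ is a convex function of the other coordinates plus the piecewise linear interpolation in $y_j$ of one function $v$. This interpolation is convex by (10).

So $\hat h$ is locally convex outside finitely many subspaces of codimension two. It is therefore convex on generic segments, and by continuity on all segments. The claim is the inequality $2\hat h((s+t)/2)\le h(s)+h(t)$. ∎

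We say that $\Lambda$ *has linear assignment costs* if, for each $a\in D$, it contains the unary function that is $1$ at $a$ and $0$ elsewhere.

**Theorem 3.7.** *Let $\Lambda$ be finite-valued. Suppose that $|D|\le3$ or that $\Lambda$ has linear assignment costs. If $\Lambda^{\rm lev}$ is solvable, then so is $\Lambda^{\rm tr}$. Thus either $\mathrm{Rob}(\Lambda)$ is polynomially solvable or $\mathrm{Rob}_1(\Lambda)$ is NP-hard.*

*Proof.* With linear assignment costs, the identity is the only improving map, so $\Lambda$ is reduced. For $|D|\le3$ we may assume this by Lemma 3.3(a). Choose $\omega$ as above and the orientation of Lemma 3.5. Recall that a finite-valued function on a product of chains is submodular if it is submodular on all unit squares.

*Case 1: all pairs are closed.* This holds if $|D|\le2$. It also holds with linear assignment costs, since every pair is then the set of minimizers of a sum of unary terms. Let $\sqcap$ and $\sqcup$ be the commutative idempotent operations that return the tail and the head of a pair. For tuples $s,t$, Lemma 3.5 shows that every $h\in\Lambda^{\rm tr}$ is submodular on the oriented cube $\prod_j\{s_j,t_j\}$. So $h(s\sqcap t)+h(s\sqcup t)\le h(s)+h(t)$, and $\Lambda^{\rm tr}$ is solvable.

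*Case 2: $D=\{-,0,+\}$ and $\{-,+\}$ is not closed.* Every $v\in W$ satisfies $v(0)\le\max\{v(-),v(+)\}$, since $\{-,+\}$ is not a sublevel set. Call $v$ *increasing* if $v(-)<v(+)$ and *decreasing* if $v(-)>v(+)$. In both cases put

$$\lambda(v)=\frac{v(0)-v(-)}{v(+)-v(-)}.$$

Let $v$ be increasing and $v'$ decreasing. A positive combination of them, shifted by a constant, takes the values $(0,\ \lambda(v)-\lambda(v'),\ 0)$ at $(-,0,+)$. Its set of minimizers is not $\{-,+\}$, so $\lambda(v)\le\lambda(v')$.

By (7) there are $v_1,v_2\in W$ with $v_1(-)<v_1(0)$ and $v_2(+)<v_2(0)$. Then $v_1$ is increasing with $\lambda(v_1)>0$, and $v_2$ is decreasing with $\lambda(v_2)<1$. Let $\lambda$ be the maximum of $\lambda(v)$ over all increasing $v\in W$. We obtain

$$0<\lambda(v_1)\le\lambda\le\lambda(v_2)<1,$$

and every $v\in W$ satisfies (10). Moreover, $\{-,0\}$ and $\{0,+\}$ are sublevel sets of $v_1$ and $v_2$. So both pairs are closed and have been oriented.

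If the two arcs form a directed path, all truncations are submodular on the corresponding chain, and $\Lambda^{\rm tr}$ is solvable. Otherwise we may assume that both arcs leave $0$, because reversing all arcs preserves (8). Then every truncation is submodular on every orthant. Its unary restrictions satisfy (10), because $y\mapsto(y-\tau)^+$ is convex and nondecreasing. Exchanging the names $-$ and $+$ if necessary, we have $\lambda\le1/2$. Lemma 3.6 now gives a fractional polymorphism of $\Lambda^{\rm tr}$ supported on commutative binary operations. ∎

On four elements, the middle value $0$ can be split into two values, and the conclusion fails. Let $D=\{-,+,a,b\}$. Let $\kappa(s,t)=1$ if $s=+$ or $t=-$, and $\kappa(s,t)=0$ otherwise. The language $\Lambda_4$ consists of $\kappa$ and three unary functions:

| | $-$ | $+$ | $a$ | $b$ |
|---|---|---|---|---|
| $p$ | 0 | 2 | 1 | 1 |
| $c$ | 4 | 0 | 1 | 4 |
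| $q$ | 1 | 3 | 3 | 0 |

**Theorem 3.8.** *The language $\Lambda_4$ belongs to case (ii) of Theorem 3.4, and $\mathrm{Rob}(\Lambda_4)$ is W[1]-hard with parameter Γ. Under the Exponential Time Hypothesis, it has no algorithm with running time $F(\Gamma)\,N^{o(\Gamma)}$, where $N$ is the input length and $F$ is computable.*

*Proof. The language $\Lambda_4^{\rm lev}$ is solvable.* For $z\in\{a,b\}$, define commutative idempotent operations $\sqcap_z,\sqcup_z$ as follows.

- Both map the pair $\{-,+\}$ to $z$.
- $a\sqcap_zb=a$ and $a\sqcup_zb=b$.
- $s\sqcap_zt=t$ and $s\sqcup_zt=s$ for $s\in\{-,+\}$ and $t\in\{a,b\}$.

Draw $z=a$ with probability $2/3$ and $z=b$ otherwise. Then draw $\sqcap_z$ or $\sqcup_z$ with equal probability.

On every pair except $\{-,+\}$, the two operations return the two arguments. On $\{-,+\}$, each of $p,c,q$ satisfies (3) with equality, and any of their sublevel sets that contains $-$ and $+$ is all of $D$. This settles the unary functions.

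The function $\kappa$ does not distinguish $a$ from $b$, and merging them into $0$ turns the operations into $\wedge$ and $\vee_0$. On each orthant, $\kappa$ is a disjunction of at most two coordinates, hence submodular. Its unary restrictions satisfy (10) with $\lambda=1/2$. So Lemma 3.6 gives (3) for $\kappa$, and thereby for its zero set.

*The language $\Lambda_4^{\rm tr}$ is not solvable.* The function $2c+p+3(q-1)^+$ has the values $(8,8,9,9)$. So the operations of a cyclic fractional polymorphism would preserve $\{-,+\}$. They would also preserve the minimizers of $2\kappa(s,t)+p(t)$ on $\{-,+\}^2$, which are all pairs except $(+,+)$. As in Lemma 3.5, this forces $g(+,-,\dots,-)=-$ for all $g$ in the support, which contradicts (3) for $c$.

*W[1]-hardness.* Let $G$ be a graph on $\{2,\dots,n\}$ with edge set $E$, where edges are written $ij$ with $i<j$. We ask whether $G$ has an independent set of size Γ. Add an isolated vertex $1$, and set

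$$w_i=10^i,\qquad H=3w_n,\qquad C=\Gamma H+8\sum_{i\in[n]}w_i+2\sum_{ij\in E}w_i.$$

The variables are $x_1,\dots,x_n$ and $y$. The certain terms are

$$C\,c(y)+\sum_{i\in[n]}w_i\big(2c(x_i)+p(x_i)\big)+\sum_{ij\in E}w_i\big(2\kappa(x_i,x_j)+p(x_j)\big).$$

The other terms have $\bar u=0$. They are $q(x_i)$ with $\Delta u=H/3+2w_i$ for each $i$, and Γ copies of $q(y)$ with $\Delta u=H/3$. We claim that the optimum is below $C$ if and only if the independent set exists.

A value below $C$ requires $y=+$, which we assume from now on. Then the Γ terms $q(y)$ have deviation $H$. Put

$$A=\{i:x_i\in\{+,a\}\},\qquad B=\{i:x_i\in\{a,b\}\},$$

and let $T$ consist of the $\min\{\Gamma,|A|\}$ largest elements of $A$. The deviation of $q(x_i)$ is $H+6w_i$ for $i\in A$ and at most $H$ otherwise. So the inner maximum equals $\Gamma H+6\sum_{i\in T}w_i$.

The function $2c+p-8$ has the values $(0,-6,-5,1)$. For $t\in\{-,+\}$, the expression $2\kappa(s,t)+p(t)-2$ is $2$ if $s=t=+$ and $0$ otherwise. For $t\in\{a,b\}$ it is at least $-1$. The objective value $R$ therefore satisfies

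$$R-C\ \ge\ \sum_{j\in B}\Big(w_j-\sum_{i<j}w_i\Big)+2\sum_{\substack{ij\in E\\ x_i=x_j=+}}w_i-6\sum_{i\in A\setminus T}w_i,\tag{11}$$

with equality if $B=\emptyset$. Note that $\sum_{i<j}w_i<w_j/9$.

Given an independent set of size Γ in $G$, assign $+$ to it and to vertex $1$, and assign $-$ to all other vertices. Then $R-C=-6w_1<0$.

Conversely, let $R<C$. By (11), $A\setminus T$ is nonempty, so $|T|=\Gamma$ and $1\notin T$. With $i_0=\min T$, the amount subtracted in (11) is less than $\frac23w_{i_0}$. A vertex of $T\cap B$ would contribute more than $\frac89w_{i_0}$, so all vertices of $T$ have the value $+$. An edge inside $T$ would then contribute at least $2w_{i_0}$. Hence $T$ is independent.

All numbers have $O(n)$ digits, and the parameter is unchanged. The W[1]-hardness of Independent Set and its lower bound under the Exponential Time Hypothesis [8] carry over. ∎

**The special case of 0/1-variables.** On two elements, the criterion reduces to two inequalities.

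**Corollary 3.9.** *Let $\Lambda$ be finite-valued with $D=\{0,1\}$. Then $\mathrm{Rob}(\Lambda)$ is polynomially solvable if the all-zero tuple minimizes every $l\in\Lambda$, if the all-one tuple does, or if every $l\in\Lambda$ satisfies*

$$l(x\wedge y)+l(x\vee y)\le l(x)+l(y),\qquad\max\{l(x\wedge y),l(x\vee y)\}\le\max\{l(x),l(y)\}\tag{12}$$

*for all $x,y$. In all other cases $\mathrm{Rob}_1(\Lambda)$ is NP-hard.*

*Proof.* In the first two cases a constant vector is optimal. In the third, all truncations are submodular by (9). If the first two cases fail, then $\Lambda$ is reduced. If in addition $\Lambda^{\rm lev}$ is solvable, Case 1 in the proof of Theorem 3.7 shows that all truncations are submodular. The choices $\tau=0$ and $\tau=\max\{l(x),l(y)\}$ then give (12). So if all three cases fail, Theorem 3.4(iii) applies. ∎

Submodular functions of $r$ variables form a cone of dimension $2^r$. The functions satisfying (12) are described by only $O(r^2)$ numbers. Put $x_0=1$ and $x_{r+1}=0$. For $0\le i\le r$ and $1\le j\le r+1$ with $i\ne j$, say that $x$ *cuts* $(i,j)$ if $x_i=1$ and $x_j=0$.

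**Proposition 3.10.** *A function $l\colon\{0,1\}^r\to\mathbb Z_{\ge0}$ satisfies (12) if and only if $l(x)=\max\{w_{ij}:x\text{ cuts }(i,j)\}$ for numbers $w_{ij}$ with*

$$w_{ij}+w_{i'j'}\le w_{ij'}+\max\{w_{ij},w_{ij'},w_{i'j},w_{i'j'}\}\quad\text{whenever }\{i,i'\}\cap\{j,j'\}=\emptyset.\tag{13}$$

*Proof.* Assume (12). Let $x^{ij}$ minimize $l$ among the vectors that cut $(i,j)$, and put $w_{ij}=l(x^{ij})$. For disjoint nonempty sets $P\subseteq\{0,\dots,r\}$ and $Q\subseteq[r+1]$, the vector $y=\bigvee_{i\in P}\bigwedge_{j\in Q}x^{ij}$ cuts all of $P\times Q$. By the second inequality in (12), $l(y)\le\max_{P\times Q}w$. If $P$ and $Q$ are the ones and zeros of $x$, then $y=x$, which proves the representation. If $P=\{i,i'\}$ and $Q=\{j,j'\}$, then $y\wedge x^{ij'}$ cuts $(i,j)$ and $y\vee x^{ij'}$ cuts $(i',j')$. Submodularity gives (13).

Conversely, a pair cut by $x\wedge y$ or $x\vee y$ is cut by $x$ or $y$. This gives the second inequality in (12). For the first, let $(i,j)$ attain $l(x\wedge y)$ and let $(i',j')$ attain $l(x\vee y)$. By symmetry, assume that $x$ cuts $(i,j)$. If $y$ cuts $(i',j')$, we are done. Otherwise $x$ cuts all four pairs in (13) and $y$ cuts $(i,j')$, so (13) gives the claim. ∎

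## 4 Practical examples

**Multifacility location under uncertainty.** The nominal program is polynomial for rectilinear distances [21], for trees, and more generally for orientable modular metrics [13]. A single deviating flow destroys almost all of this.

**Theorem 4.1.** *Let $(D,d)$ be a finite metric space with integer distances. If it embeds isometrically into the real line, then $\mathrm{Rob}(\Lambda_d)$ is polynomially solvable. Otherwise $\mathrm{Rob}_\Gamma(\Lambda_d)$ is strongly NP-hard for every fixed $\Gamma\ge1$.*

*Proof.* On the line, $(|s-t|-\tau)^+$ is a convex function of $s-t$ and hence submodular. Unary functions are submodular as well, so Theorem 3.4(i) applies.

Conversely, suppose that $\Lambda_d^{\rm lev}$ is solvable. An improving map $g$ satisfies $d(g(a),a)\le0$, so $\Lambda_d$ is reduced. Call distinct points $a,b$ *adjacent* if they are the only minimizers of $d(\cdot,a)+d(\cdot,b)$. Adjacent pairs are closed, so Lemma 3.5 orients them.

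For $a\ne b$, consider sequences $a=p_0,\dots,p_k=b$ with distinct consecutive points and total length $d(a,b)$. Choose one with maximum $k$. Its consecutive points are adjacent, and

$$d(p_{j-1},p_{j+1})=d(p_{j-1},p_j)+d(p_j,p_{j+1}).$$

So the face of $d$ on $\{p_{j-1},p_j\}\times\{p_j,p_{j+1}\}$ has its unique maximum at $(p_{j-1},p_{j+1})$. By the second inequality in (8), exactly one of these two points is the tail of its arc. The sequence is therefore a directed path in one of the two directions.

Thus reachability is a total preorder $\preceq$ on $D$. Let $a\preceq b\preceq c$, and fix directed paths from $a$ to $b$ and from $b$ to $c$. Sum the first inequality in (8) over all pairs consisting of one arc from each path. The sum telescopes to

$$d(a,b)+d(b,c)\le d(a,c)+d(b,b)=d(a,c),$$

and equality holds by the triangle inequality. If $a$ is a least element, $b\mapsto d(a,b)$ is therefore an isometric embedding into the line. All other metrics fall under Theorem 3.4(iii). ∎

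In particular, one deviation makes the problem NP-hard on the star with three leaves and on the four corners of a square with rectilinear distances. Both are nominally tractable.

**Quadratic programs under uncertainty.** If all functions in $\Lambda$ are 0/1-valued, then $\Lambda^{\rm tr}$ adds only zero functions. Hence $\mathrm{Rob}(\Lambda)$ and $\mathrm{Nom}(\Lambda)$ have the same complexity, in agreement with [1, Theorem 3.14]. Shared factors change this.

**Example 4.2.** The terms $x_1$, $1-x_1$ and $x_1(1-x_2)$ describe minimum cuts with uncertain arc capacities, a polynomial case. Now allow two arcs leaving the same node to share one uncertain factor. This adds the submodular term $x_1(2-x_2-x_3)$. It takes the value $1$ at $110$ and $101$, but the value $2$ at $100$. By Corollary 3.9, the counterpart is NP-hard for Γ = 1. In contrast, terms of the form $\max_jw_jx_j$ with $w\ge0$ satisfy (12), however many values they take.

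**Deadline uncertainties.** Here robustness has no effect on the complexity.

**Example 4.3.** Let $\mathcal L$ consist of any finite set of certain cost functions, together with all deadline terms with integers $0\le\bar b-\Delta b\le\bar b\le T$. For a deadline term,

$$f^\theta(s)=\max\{0,\ s-\bar b,\ s-\bar b+\Delta b-\theta\}=\big(s-\bar b+(\Delta b-\theta)^+\big)^+,$$

which is a nominal deadline term. Since $\Delta b=0$ is allowed, every $\mathcal L_\theta$ equals the nominal language. By Theorem 3.1, the counterpart and the nominal program are both polynomial or both NP-hard.

## 5 Conclusion

For every finite set of term types on a finite domain, we determined whether the Γ-counterpart is polynomial or NP-hard. Unless P = NP, enumerating suitable thresholds solves every tractable case. For finite-valued terms with interval coefficients, a single deviation already decides tractability on domains with at most three elements and in the presence of linear assignment costs. Four is the smallest domain size at which it does not.

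Several questions remain open. We have not determined which languages in case (ii) are fixed-parameter tractable in Γ. The proof of Theorem 3.8 uses exponentially large coefficients, so polynomially bounded data may behave differently. Theorem 3.7 does not cover hard constraints. Finally, our results concern fixed domains and exact optimization, and growing domains and approximation ratios are natural next steps.
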